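# Multifacility Minimax Location Problems via a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong duality theorem of Wanka and Wilfer for multifacility minimax location problems with a convex constraint set, in which distances are gauges of convex neighbourhoods of the origin. A hyperplane separating a product of gauge balls from an affine image of the constraint set is, after scaling, an optimal dual solution. The argument works in every real topological vector space and needs no conjugate calculus, subdifferential calculus or regularity condition. It also yields their optimality conditions. These are always sufficient, and they are necessary when the optimal value is positive. For optimal value zero the stated necessity can fail, and we determine exactly when it holds.

**Key words:** Strong Duality, Separation, Minimax Location Problems, Gauges, Optimality Conditions.

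## 1 Introduction

In a multifacility minimax location problem, several new facilities are to be placed so that the largest weighted distance, between two new facilities or between a new and an existing one, is as small as possible. Duality for such problems goes back at least to the Euclidean study [3]. For location problems with gauges of unbounded sets, see [6].

Wanka and Wilfer [9] treated the multifacility problem with mixed gauges and geometric constraints in Fréchet spaces (see also [10]). Their main result is strong duality with dual attainment [9, Theorem 3.1], accompanied by optimality conditions [9, Theorem 3.2]. They write the objective as a composition of three maps, apply the multi-composed duality theory of [7], and verify a regularity condition involving strong quasi relative interiors. The dual is computed with formulas from [8] for the conjugates of a maximum and of a gauge. More recently, Cuong [2] and Hieu and Cuong [4] obtained optimality conditions for related unconstrained problems in normed spaces with bounded unit balls. Their proofs apply subdifferential chain rules at a minimizer.

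The purpose of this note is to prove the results of [9] without these tools. The only result we quote is the Hahn–Banach theorem in its basic geometric form, and about gauges we use only their definition. The point is that the left-hand side of the dual constraint is the support function of a product of gauge balls. One separation therefore produces all dual variables at once, already normalized as the optimality conditions require. The remaining conditions say that equality holds in weak duality.

Separating a convex set from a ball of critical radius is a classical idea: it is the standard proof of minimum norm duality [5, Section 5.13]. Best approximation for asymmetric seminorms is studied by Hahn–Banach methods in [1], and the view of a location problem as norm minimization in a product space appears in [2]. Our contribution is the resulting direct proof of the theorems of [9], together with a correction. The necessity of the optimality conditions is stated there without restriction, but it can fail when the optimal value is zero (Example 4.1). We prove it in every instance in which it is true.

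Section 2 contains the preliminaries, Section 3 the proofs, and Section 4 the Euclidean case.

## 2 Preliminaries

Let $X$ be a real topological vector space, for instance a Fréchet space, with topological dual $X^*$. The support function of a non-empty set $C\subseteq X$ is $\sigma_C(z)=\sup_{u\in C}\langle z,u\rangle$. If $0\in\operatorname{int}C$, the gauge
$$\gamma_C(u)=\inf\{r>0: u\in rC\}$$
is finite and non-negative. In [9], $\sigma_C$ is called the dual gauge and is written $\gamma_{C^0}$. It may take the value $+\infty$, since $C$ may be unbounded.

We use the Hahn–Banach theorem in Eidelheit's form [11, Theorem 1.1.3].

**Theorem 2.1.** (separation) *Let $A$ and $K$ be non-empty convex subsets of a real topological vector space, with $\operatorname{int}A\neq\emptyset$ and $K\cap\operatorname{int}A=\emptyset$. Then there is a continuous linear functional $z\ne0$ with $\sup_A z\le\inf_K z$.*

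**Lemma 2.1.** *Let $0\in\operatorname{int}C$ and $z\in X^*$. Then $\sigma_C(z)\ge0$, with equality only for $z=0$. If $\sigma_C(z)<+\infty$, then $\langle z,u\rangle\le\sigma_C(z)\gamma_C(u)$ for all $u\in X$.*

**Proof.** Since $0\in C$, we have $\sigma_C(z)\ge 0$. If $u\in rC$ with $r>0$, then $\langle z,u\rangle\le r\sigma_C(z)$, and taking the infimum over $r$ gives the inequality. In particular, $\sigma_C(z)=0$ implies $z\le0$ on $X$, so $z=0$. $\square$

## 3 Duality for multifacility minimax problems with mixed gauges

Let $p_1,\dots,p_t\in X$ be the existing facilities. The new facilities $x=(x_1,\dots,x_m)$ range over a non-empty convex set $S\subseteq X^m$. Let $V$ be the set of pairs $jk$ of distinct new facilities that carry a positive weight, and $\widetilde V$ the corresponding set of pairs $ji$ of a new and an existing facility. We treat both kinds together in the disjoint union $E=V\sqcup\widetilde V$, assumed non-empty.

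Each $e\in E$ has a weight $w_e>0$ and a convex set $C_e\subseteq X$ with $0\in\operatorname{int}C_e$. We write $\gamma_e=\gamma_{C_e}$ and $\sigma_e=\sigma_{C_e}$. In [9] the sets $S$ and $C_e$ are also closed, which we shall not need.

Define the affine map $T:X^m\to X^E$ by
$$T_{jk}x=x_j-x_k\quad(jk\in V),\qquad T_{ji}x=x_j-p_i\quad(ji\in\widetilde V),$$
and let $L$ be its linear part. The location problem is
$$(P^M)\qquad v:=\inf_{x\in S}F(x),\qquad F(x):=\max_{e\in E}w_e\gamma_e(T_ex).$$
Clearly $0\le v<+\infty$. The infimum need not be attained.

The dual space of $X^E$ is $(X^*)^E$, with $\langle z,y\rangle=\sum_e\langle z_e,y_e\rangle$. The dual problem of [9] is
$$(D^M)\qquad \sup\Big\{\Phi(z):\ \lambda\in\mathbb R^E,\ z\in (X^*)^E,\ \ \sigma_e(z_e)\le\lambda_e\ (e\in E),\ \ \sum_{e}\frac{\lambda_e}{w_e}\le1\Big\},$$
where
$$\Phi(z):=\inf_{x\in S}\langle z,Tx\rangle=-\sigma_S(-L^*z)-\sum_{ji\in\widetilde V}\langle z_{ji},p_i\rangle .$$

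**Remark 3.1.** In the notation of [9], $\lambda=(z^{0*},\widetilde z^{0*})$, $z=(z^{1*},\widetilde z^{1*})$, and $L$ has the components $A_{jk}$ and $B_{ji}$. The index sets used there are the parts of $I=\{e:\lambda_e>0\}$ in $V$ and in $\widetilde V$. The constraint that $\lambda_e$ and $z_e$ vanish outside $I$ is automatic by Lemma 2.1.

**Theorem 3.1.** (strong duality) *The problem $(D^M)$ has an optimal solution, and its optimal value is $v$. If $v>0$, the solution can be chosen so that*
$$\lambda_e=\sigma_e(z_e)\quad(e\in E),\qquad\sum_e\frac{\lambda_e}{w_e}=1.\tag{1}$$

**Proof.** For $x\in S$ and a feasible pair $(\lambda,z)$, Lemma 2.1 and the definition of $F$ give
$$\Phi(z)\le\sum_e\langle z_e,T_ex\rangle\le\sum_e\lambda_e\gamma_e(T_ex)\le\sum_e\frac{\lambda_e}{w_e}F(x)\le F(x).\tag{2}$$
It remains to find a feasible pair with $\Phi(z)\ge v$. If $v=0$, take $(0,0)$.

Let $v>0$. The set $Q:=\prod_e w_e^{-1}C_e$ is a convex neighbourhood of the origin in $X^E$. Maximizing one coordinate at a time, we get
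$$\sigma_Q(z)=\sum_e\frac{\sigma_e(z_e)}{w_e}.\tag{3}$$
The convex set $T(S)$ does not meet $\operatorname{int}(vQ)$. Otherwise $(1+\varepsilon)Tx\in vQ$ for some $x\in S$ and $\varepsilon>0$, which gives $F(x)\le v/(1+\varepsilon)<v$. By Theorem 2.1 there is $z\neq0$ with
$$v\,\sigma_Q(z)\le\Phi(z)<+\infty .$$
Thus $\sigma_Q(z)$ is finite, and it is positive by Lemma 2.1. Scale $z$ so that $\sigma_Q(z)=1$, and put $\lambda_e=\sigma_e(z_e)$. By (3), this pair satisfies (1), so it is feasible, and $\Phi(z)\ge v$. $\square$

In the next theorem, conditions (i)–(iii) are those of [9, Theorem 3.2]. Splitting $I$ into its parts in $V$ and $\widetilde V$ turns (iv), (v) and (vi) into the pairs (iv)–(v), (vi)–(vii) and (viii)–(ix) of that theorem.

**Theorem 3.2.** (optimality conditions) *(a) Let $\bar x\in S$ solve $(P^M)$ and let $v>0$. Then there are an optimal solution $(\lambda,z)$ of $(D^M)$ and a set $I\subseteq E$ such that*

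- (i) $F(\bar x)=\sum_{e\in I}\lambda_e\gamma_e(T_e\bar x)$,
- (ii) $\langle L^*z,\bar x\rangle=\inf_{x\in S}\langle L^*z,x\rangle$,
- (iii) $\sum_{e\in I}\lambda_e/w_e=1$, with $\lambda_e>0$ for $e\in I$ and $\lambda_e=0$ for $e\notin I$,
- (iv) $\lambda_e\gamma_e(T_e\bar x)=\langle z_e,T_e\bar x\rangle$ for $e\in I$,
- (v) $F(\bar x)=w_e\gamma_e(T_e\bar x)$ for $e\in I$,
- (vi) $\sigma_e(z_e)=\lambda_e$ for $e\in I$, and $z_e=0$ for $e\notin I$.

*(b) Whatever the value of $v$, if $\bar x\in S$ and $(\lambda,z,I)$ satisfy (i)–(vi), then $\bar x$ solves $(P^M)$, the pair $(\lambda,z)$ solves $(D^M)$, and $F(\bar x)=\Phi(z)$.*

**Proof.** (a) Take an optimal pair satisfying (1) and set $I=\{e:\lambda_e>0\}$. Conditions (iii) and (vi) follow from (1) and Lemma 2.1. At $x=\bar x$ both ends of (2) equal $v$, so all its inequalities are equalities. This gives (i), and equality in the first step is (ii). The second and third inequalities hold term by term, so they give (iv) and (v).

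(b) The pair is feasible by (iii) and (vi). Using (ii), (iv) and (i) in turn, we obtain
$$\Phi(z)=\langle z,T\bar x\rangle=\sum_{e\in I}\lambda_e\gamma_e(T_e\bar x)=F(\bar x).$$
By (2), both $\bar x$ and $(\lambda,z)$ are optimal. $\square$

The hypothesis $v>0$ in (a) is absent from [9], but Example 4.1 shows that it cannot simply be dropped. The next statement settles the remaining case.

**Proposition 3.1.** *Let $\bar x$ solve $(P^M)$, let $v=0$, and put $K=\{rTx:r\ge0,\ x\in S\}$. The conclusion of Theorem 3.2(a) holds if and only if $Q-K\ne X^E$, where $Q=\prod_e w_e^{-1}C_e$.*

**Proof.** The set $Q-K$ is convex and contains $Q$. If it omits a point, Theorem 2.1 gives a functional $z\neq0$ that is bounded above on $Q-K$. Then $0<\sigma_Q(z)<+\infty$, and $z\ge0$ on the cone $K$, so $\Phi(z)\ge0=v$. Scaling as before yields an optimal pair satisfying (1). This is all that the proof of Theorem 3.2(a) uses.

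Conversely, suppose that (i)–(vi) hold. Then $\sigma_Q(z)=1$ by (3), and $\Phi(z)=0$ by Theorem 3.2(b). The non-zero functional $z$ is therefore at most $1$ on $Q-K$, so $Q-K\neq X^E$. $\square$

**Remark 3.2.** If "$=1$" in (iii) is replaced by "$\le1$", the conditions become necessary and sufficient for every $v$. Indeed, for $v=0$ one can take $\lambda=0$, $z=0$ and $I=\emptyset$, and the proof of (b) uses only the inequality.

The second dual problem of [9] has no scalar variables:
$$(\widetilde D^M)\qquad\sup\Big\{\Phi(z):\ z\in(X^*)^E,\ \sum_e\frac{\sigma_e(z_e)}{w_e}\le1\Big\}.$$
The following result corresponds to [9, Theorems 3.3–3.5].

**Theorem 3.3.** (reduced dual) *The problem $(\widetilde D^M)$ has an optimal solution, and its optimal value is $v$. Theorem 3.2 and Proposition 3.1 hold for $(\widetilde D^M)$, under the same hypotheses on $v$, with $\lambda_e$ replaced by $\sigma_e(z_e)$.*

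**Proof.** If $(\lambda,z)$ is feasible for $(D^M)$, then $z$ is feasible for $(\widetilde D^M)$. If $z$ is feasible for $(\widetilde D^M)$, then $\lambda_e=\sigma_e(z_e)$ makes $(\lambda,z)$ feasible for $(D^M)$. Both problems have the objective $\Phi(z)$, and conditions (iii) and (vi) force exactly this choice of $\lambda$. $\square$

**Remark 3.3.** Some form of the Hahn–Banach theorem must enter any proof of Theorem 3.1. In a normed space, the instance with a single distance and a one-point set $S$ already asserts the existence of a norming functional.

## 4 The unconstrained problem in the Euclidean space

Let $X=\mathbb R^d$ and $S=X^m$, and let every $C_e$ be the Euclidean unit ball, so that $\gamma_e=\sigma_e=\|\cdot\|$. A linear functional is bounded below on $X^m$ only if it vanishes. Hence $\Phi(z)=-\infty$ unless $L^*z=0$, and condition (ii) becomes $L^*z=0$. Theorem 3.3 now takes the following form (compare [9, Theorems 4.1 and 4.2]).

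**Theorem 4.1.** (strong duality and optimality conditions) *In this setting,*
$$v=\max\Big\{-\sum_{ji\in\widetilde V}\langle z_{ji},p_i\rangle:\ L^*z=0,\ \sum_e\frac{\|z_e\|}{w_e}\le1\Big\}.$$
*The existence of $(z,I)$ satisfying (i)–(vi), with $\lambda_e=\|z_e\|$ and with (ii) read as $L^*z=0$, is sufficient for the optimality of $\bar x$. If $v>0$, it is also necessary.*

**Remark 4.1.** Regard $E$ as the edge set of a graph on all facilities. If a path $P$ joins two different points $p_i$ and $p_l$, the triangle inequality gives $\|p_i-p_l\|\le F(x)\sum_{e\in P}1/w_e$ for every $x$. In this situation $v>0$ holds automatically.

**Example 4.1.** Let $m=t=2$, $p_1\ne p_2$, $V=\emptyset$ and $\widetilde V=\{11,22\}$, with both weights equal to $1$. Then
$$F(x)=\max\{\|x_1-p_1\|,\|x_2-p_2\|\},$$
and $\bar x=(p_1,p_2)$ is optimal with $v=0$. Since $L$ is the identity, (ii) forces $z=0$. However, (iii) and (vi) require $\|z_{11}\|+\|z_{22}\|=1$. Thus part (a) of Theorems 3.2, 3.5 and 4.2 of [9] fails for this instance. Strong duality is unaffected.

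**Geometrical interpretation.** For $v>0$, the optimal value is the largest factor by which the product of balls $Q$ can be dilated without its interior meeting $T(S)$. An optimal dual solution is the normal of a hyperplane between $vQ$ and $T(S)$. In the Euclidean case, (iv) and (v) give
$$T_e\bar x=\frac{v}{w_e}\,\frac{z_e}{\|z_e\|}\qquad(e\in I).$$
The non-zero components of this normal therefore point along connections of maximal weighted length. They are the force vectors described in [9], and $L^*z=0$ says that they balance at every new facility.
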